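\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof for Single-Machine Scheduling of Unit-Time Jobs\\
with Arbitrary Calibration Lengths and an Activation Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Angel, Bampis, Chau and Zissimopoulos studied a single machine that can work
only while it is calibrated. There are $K$ types of calibration, each with its
own length and cost, and all types share one activation length. They proved that
a cheapest schedule of $n$ unit-time jobs with release times and deadlines can be
found in time $O(n^{19}K^2)$. We give a shorter, self-contained proof. Two sweeps
over a schedule turn it into a path in a graph of polynomial size, and a
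recurrence of Floyd--Warshall form finds the best such path. The algorithm uses
$O(n^{16}+n^5K)$ arithmetic operations. When the release times, the deadlines and
the activation length are integers, the bound drops to $O(n^{13}+n^4K)$.
\end{abstract}

\section{Introduction}

Scheduling with calibrations goes back to \citet{bender}, who modelled testing
equipment that can be trusted only for a limited time after a costly calibration.
We consider the single-machine extension due to \citet{angel}.

The input consists of $n\ge 1$ unit-time jobs, $K$ calibration types and an
\emph{activation length} $\lambda$. Job $j$ has a release time $r_j$ and a
deadline $d_j$, and type $k$ has a length $T_k$ and a cost $f_k$. All these
numbers are non-negative rationals. A calibration of type $k$ started at time $t$
blocks the machine during its \emph{activation} $[t,t+\lambda)$ and
\emph{expires} at time $t+\lambda+T_k$. We call jobs and activations
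\emph{tasks}. A schedule is a sequence of tasks that contains every job once. The
tasks start at times $\ge 0$ and run in this order, without overlap or
interruption. Every job must be preceded by a calibration, and it \emph{belongs}
to the last one that precedes it. In particular, the machine may be recalibrated
before the current calibration expires. The schedule is \emph{feasible} if every
job $j$ runs within $[r_j,d_j)$ and ends by the expiry of its calibration. The
aim is to minimize the total cost of the calibrations.

For one type and $\lambda=0$, \citet{bender} solved the problem with a greedy
algorithm. Later work treats non-unit jobs \citep{fineman}, several machines
\citep{chen} and jobs with several time windows \citep{chau}. For arbitrary
processing times with preemption, \citet{angel} showed that the problem is
polynomial with one instantaneous type and NP-hard with many types. We do not
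revisit these two results. Our subject is their main theorem (Proposition~9 of
their paper), which solves the unit-time problem above in time $O(n^{19}K^2)$.

Theirs is the only proof of this theorem that we know.\footnote{An early arXiv
version, entitled \emph{Minimizing Total Calibration Cost}, states the bound
$O(n^{16}K^2)$ with a shorter recurrence. As printed, that recurrence pays for a
calibration on both sides of every cut, and hence for two calibrations when there
is a single job. The later version replaces it.} It first restricts the starting
times by two iterated shifting arguments. It then cuts the schedule at the job
with the largest deadline. The calibration of that job may continue past the cut,
whereas a subproblem has to begin with an uncalibrated machine. This leads to a
second cut, an auxiliary table for the jobs between the two cuts, and a separate
case for the last calibration.

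\paragraph{Our contributions.}
In Section~\ref{sec:main} we reprove the theorem, with the better bound
$O(n^{16}+n^5K)$. Throughout, time is counted in arithmetic operations and
comparisons. There are two simplifications.
\begin{itemize}
\item The starting times are restricted by one backward and one forward sweep.
No case analysis or termination argument is needed.
\item A schedule is viewed as a path whose vertices record when a job starts and
when its calibration starts. Types, costs and activations are absorbed into the
arc weights. Since a path can be cut at any vertex, the second cut, the auxiliary
table and the separate case all disappear. The dynamic program has three indices
instead of five, and its proof is one exchange of two jobs.
\end{itemize}
Section~\ref{sec:int}, which is not needed for the theorem, lowers the bound to
$O(n^{13}+n^4K)$ when the release times, the deadlines and $\lambda$ are
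integers. Angel et al.\ asked in their conclusion whether a faster algorithm
exists.

Several ingredients are borrowed, although everything we use is proved below. The
candidate starting times, and the idea of delaying calibrations and advancing
jobs, come from \citet{angel}. Cutting at the job with the largest deadline, and
the exchange that justifies it, are the method of \citet{bap99,bap06}; see also
\citet{bcd} and \citet{gaps}. Subproblems that carry boundary information at both
ends appear in \citet{bap00} for batching, and in \citet{chen} for one
instantaneous calibration type on a fixed number of machines.

\section{Unit-time jobs with several calibration types and an activation length}
\label{sec:main}

We number the jobs so that $d_1\le\dots\le d_n$, and we set
$\min\emptyset=+\infty$. The \emph{position} of a job in a schedule is the pair
$(t,s)$, where $t$ is the starting time of its calibration and $s$ is its own
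starting time. We first show that few positions are needed.

\begin{definition}
Let $\Theta:=\{d_i-a\lambda-b \mid i,a,b\in\{1,\dots,n\}\}\cap[0,\infty)$. Let
$V$ be the set of pairs $(t,s)$ such that $t\in\Theta$, $s\ge t+\lambda$, and
$s=u+b$ for some $u\in\{t+\lambda,r_1,\dots,r_n\}$ and $b\in\{0,\dots,n-1\}$.
\end{definition}

Thus $|\Theta|\le n^3$ and $|V|=O(n^5)$.

\begin{prop}\label{prop:sweep}
Every feasible schedule can be turned into a feasible schedule of no larger cost
in which all positions lie in $V$.
\end{prop}

\begin{proof}
Delete the calibrations to which no job belongs. At most $n$ calibrations remain,
and the last task is a job. From now on we keep the order of the tasks and the
types, and change only the starting times.

\emph{Backward sweep.} Going from the last task to the first, make each task as
late as possible, ignoring expiry. That is, an activation ends when the next task
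starts, and a job ends at its deadline or when the next task starts, whichever is
earlier. By backward induction no task moves earlier, so the release times are
still respected. From any activation onwards there is no idle time until some job
ends at its deadline, as the last job does. Hence every calibration now starts at
a time in $\Theta$.

\emph{Forward sweep.} Freeze the activations. Within each calibration, going from
the first job to the last, make each job as early as possible. That is, it starts
at its release time or when the previous task ends, whichever is later. All
positions now lie in $V$.

To check feasibility, consider a calibration, and let $\delta\ge0$ be the amount
by which it was delayed. The following two timings of its jobs respect their
order, their release times and the end of the frozen activation:
\begin{itemize}
\item[(a)] the timing produced by the backward sweep;
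\item[(b)] the original timing, delayed by $\delta$.
\end{itemize}
The forward sweep gives every job its earliest time under these constraints, so
each job ends no later than in (a) and no later than in (b). By (a), it ends by
its deadline and by the start of the next activation. By (b), it ends by the
expiry of its calibration, which was also delayed by $\delta$.
\end{proof}

Next we join two positions by an arc if they can be consecutive in a schedule. A
calibration is paid for on the arc that leaves its last job, because at that
point we know how long it has to be.

\begin{definition}
The graph $G$ has vertex set $V\cup\{\alpha,\omega\}$, where
$\alpha=(-\infty,-\infty)$ and $\omega=(+\infty,+\infty)$. We write a vertex as
$x=(t_x,s_x)$. Let $c(\alpha):=0$, and for $x\in V$ let
\[
c(x):=\min\{f_k \mid s_x+1\le t_x+\lambda+T_k\}.
\]
For vertices $x,y$ with $s_x<s_y$, let
\[
w(x,y):=
\begin{cases}
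0 & \text{if } t_y=t_x \text{ and } s_y\ge s_x+1 \quad\text{(same calibration)},\\
c(x) & \text{if } t_y\ge s_x+1 \quad\text{(new calibration)}.
\end{cases}
\]
For all other pairs, let $w(x,y):=+\infty$. The arcs of $G$ are the pairs of
finite weight $w$.
\end{definition}

Paths always have at least one arc, and $s$ increases strictly along them. Job
$j$ \emph{fits} a vertex $z$ if $r_j\le s_z\le d_j-1$. A path \emph{serves} a set
of jobs if these jobs can be assigned bijectively to its inner vertices so that
each job fits its vertex.

\begin{prop}\label{prop:path}
The minimum cost of a feasible schedule equals the minimum weight of a path from
$\alpha$ to $\omega$ that serves all the jobs.
\end{prop}

\begin{proof}
Take a schedule given by Proposition~\ref{prop:sweep}, and list its positions in
order of time between $\alpha$ and $\omega$. A calibration whose last job has
position $x$ costs at least $c(x)$. So the list is a path that serves all the
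jobs, and its weight is at most the cost of the schedule.

Conversely, take a path from $\alpha$ to $\omega$ that serves all the jobs, and
start the job assigned to $z$ at time $s_z$. Split the inner vertices into
maximal runs with the same first coordinate. For a run with last vertex $x$,
start at time $t_x$ a calibration whose type attains $c(x)$. The jobs of the run
do not overlap, and they lie between the end of this activation and the expiry.
The next activation starts at time $s_x+1$ or later. The schedule is therefore
feasible, and its cost is the weight of the path.
\end{proof}

It remains to find the path. Calibrations play no further role.

\begin{definition}
For $0\le j\le n$ and vertices $x,y$, let
$S(j,x,y):=\{i\le j \mid s_x<r_i\le s_y\}$. Let $F(j,x,y)$ be the minimum weight
of a path from $x$ to $y$ that serves the set of jobs $S(j,x,y)$.
\end{definition}

A path that serves the empty set is a single arc, so $F(0,x,y)=w(x,y)$.

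\begin{prop}\label{prop:dp}
Let $j\ge1$. If $j\notin S(j,x,y)$, then $F(j,x,y)=F(j-1,x,y)$. Otherwise,
\[
F(j,x,y)=\min_{z\in V:\ j\text{ fits }z}\ \bigl\{F(j-1,x,z)+F(j-1,z,y)\bigr\}.
\]
\end{prop}

\begin{proof}
In the first case $S(j,x,y)=S(j-1,x,y)$, so assume that $j\in S(j,x,y)$.

\emph{Feasibility ($\le$).} Suppose that $j$ fits $z$ and that both terms are
finite. Then $s_x<s_z<s_y$, so $S(j,x,y)$ is the disjoint union of $S(j-1,x,z)$,
$\{j\}$ and $S(j-1,z,y)$. Concatenate the two optimal paths and assign $j$ to
$z$.

\emph{Optimality ($\ge$).} Suppose that $F(j,x,y)$ is finite, and fix a path that
attains it. Choose the assignment so that the vertex $z$ of job $j$ is as late as
possible. A job $i$ assigned before $z$ has $r_i\le s_z$. A job $i$ assigned to a
vertex $z'$ after $z$ has $r_i>s_z$, since otherwise
\[
\max(r_i,r_j)\le s_z<s_{z'}\le d_i-1\le d_j-1,
\]
and exchanging $i$ and $j$ would give a valid assignment with $j$ later. Hence
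the part of the path from $x$ to $z$ serves $S(j-1,x,z)$, and the part from $z$
to $y$ serves $S(j-1,z,y)$.
\end{proof}

\begin{theorem}\label{thm:main}
For $n$ unit-time jobs on one machine, with $K$ calibration types and a common
activation length, one can find a feasible schedule of minimum cost, or report
that no feasible schedule exists, in time $O(n^{16}+n^5K)$.
\end{theorem}

\begin{proof}
The set $S(n,\alpha,\omega)$ contains all the jobs. By
Proposition~\ref{prop:path}, the optimal cost is $F(n,\alpha,\omega)$, and this
value is $+\infty$ exactly when the instance is infeasible. Computing $c$ takes
time $O(K|V|)$. The table has $O(n|V|^2)$ entries, and Proposition~\ref{prop:dp}
gives each of them in time $O(|V|)$. The total is $O(n|V|^3+K|V|)$, where
$|V|=O(n^5)$. The minimizing vertices $z$ give an optimal path with its
assignment, and the proof of Proposition~\ref{prop:path} turns these into a
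schedule.
\end{proof}

\section{Integer release times, deadlines and activation length}\label{sec:int}

For integer data, the same algorithm can be run on fewer vertices. We use the set
obtained by the usual device of making the release times distinct \citep{bcd}.
For an integer $s$, \emph{slot} $s$ is the interval $[s,s+1)$.

\begin{definition}
Run the jobs in order of release time, each as early as possible, ignoring
deadlines and calibrations. Let $R$ be the set of the $n$ starting times, and let
\[
V':=\{(t,s)\in V \mid s<t+\lambda+n \text{ or } s\in R\}.
\]
\end{definition}

\begin{prop}
If the release times, the deadlines and $\lambda$ are integers, then
Theorem~\ref{thm:main} holds with running time $O(n^{13}+n^4K)$, and the schedule
found has integer starting times.
\end{prop}

\begin{proof}
All pairs in $V$ are integral, so $|V'|\le 2n|\Theta|\le 2n^4$. It suffices to
prove Proposition~\ref{prop:sweep} with $V'$ in place of $V$, since the rest of
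Section~\ref{sec:main} then applies unchanged.

Start from a schedule given by Proposition~\ref{prop:sweep}. While some job can
be moved to an earlier idle slot of its own calibration without violating its
release time, move it. This preserves feasibility and cost, and it stops because
the starting times are non-negative integers.

Now consider a position $(t,s)$. Let $u\ge t+\lambda$ be the smallest integer
such that all the slots $u,\dots,s$ hold jobs. If $u=t+\lambda$, then
$s<t+\lambda+n$, so $(t,s)\in V'$. Otherwise slot $u-1$ is idle and lies in the
same calibration. None of the $s-u+1$ jobs in slots $u,\dots,s$ can move there,
so all of them are released in $[u,s]$. The schedule that defines $R$ cannot
finish them all by time $s$, and it is never idle while a job is waiting. Hence
$s\in R$. Every element of $R$ has the form $r_i+b$ with $0\le b<n$, so again
$(t,s)\in V'$.
\end{proof}

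\section{Conclusion}

On one machine with unit-time jobs, calibration types and a common activation
length can be encoded in the arc weights of an acyclic graph of polynomial size.
The theorem of Angel et al.\ then follows from Baptiste's exchange argument in
its plainest form. The exponents are still large. It would be interesting to know
whether the techniques that give $O(n^4)$ time for gap minimization
\citep{bcd,gaps} can be adapted to this graph.

\begin{thebibliography}{99}

\bibitem[Angel et~al.(2021)]{angel}
E.~Angel, E.~Bampis, V.~Chau and V.~Zissimopoulos (2021).
Calibrations scheduling with arbitrary lengths and activation length.
\emph{Journal of Scheduling} 24(5):459--467. arXiv:1507.02808.

\bibitem[Baptiste(1999)]{bap99}
P.~Baptiste (1999).
Polynomial time algorithms for minimizing the weighted number of late jobs on a
single machine with equal processing times.
\emph{Journal of Scheduling} 2:245--252.

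\bibitem[Baptiste(2000)]{bap00}
P.~Baptiste (2000).
Batching identical jobs.
\emph{Mathematical Methods of Operations Research} 52:355--367.

\bibitem[Baptiste(2006)]{bap06}
P.~Baptiste (2006).
Scheduling unit tasks to minimize the number of idle periods: a polynomial time
algorithm for offline dynamic power management.
In \emph{Proc.\ SODA 2006}, 364--367.

\bibitem[Baptiste et~al.(2012)]{bcd}
P.~Baptiste, M.~Chrobak and C.~D\"urr (2012).
Polynomial-time algorithms for minimum energy scheduling.
\emph{ACM Transactions on Algorithms} 8(3):26.

\bibitem[Bender et~al.(2013)]{bender}
M.~A. Bender, D.~P. Bunde, V.~J. Leung, S.~McCauley and C.~A. Phillips (2013).
Efficient scheduling to minimize calibrations.
In \emph{Proc.\ SPAA 2013}, 280--287.

\bibitem[Chau et~al.(2026)]{chau}
V.~Chau, C.~Damerius, P.~Kling, M.~Li, F.~Schneider and R.~Zhang (2026).
Scheduling with calibrations for multi-interval jobs.
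\emph{INFORMS Journal on Computing}. doi:10.1287/ijoc.2023.0430.

\bibitem[Chen et~al.(2024)]{chen}
L.~Chen, Y.~Gao, M.~Li, G.~Lin and K.~Wang (2024).
Revisit the scheduling problem with calibrations.
In \emph{Proc.\ ISAAC 2024}, LIPIcs 322, article 20.

\bibitem[Chrobak et~al.(2014)]{gaps}
M.~Chrobak, M.~Golin, T.-W. Lam and D.~Nogneng (2014).
Scheduling with gaps: new models and algorithms. arXiv:1410.7092.

\bibitem[Fineman and Sheridan(2015)]{fineman}
J.~T. Fineman and B.~Sheridan (2015).
Scheduling non-unit jobs to minimize calibrations.
In \emph{Proc.\ SPAA 2015}, 161--170.

\end{thebibliography}

\end{document}
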